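# Extremum Problems with Total Variation Distance: A Short Proof by a Sliding Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the closed form solution, stated by Charalambous, Tzortzis, Loyka and Charalambous, to the problem of maximizing a linear functional over a total variation ball of probability vectors. The nominal masses are laid end to end in order of pay-off, and the maximizer is read off through a unit window displaced by half the radius. The proof uses no duality, decomposition of signed measures, exchange argument or distinction of cases, and it identifies every maximizer. The same window solves the problem in which pay-off and constraint change places. A version for arbitrary measurable spaces is also proved.

**Keywords:** Total variation distance, extremum probability measures, stochastic order.

## I. Introduction

Total variation balls are a common description of uncertainty about a probability distribution. They occur in robust statistics [2], reinforcement learning [3], [4] and stochastic programming [5], [6]. In each area one needs the largest expectation of a pay-off over the ball, and the distributions which attain it.

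Charalambous, Tzortzis, Loyka and Charalambous [1] studied two problems of this kind:

- (a) maximizing a linear functional when the distance to a nominal measure is bounded;
- (b) minimizing the distance to the nominal measure when a linear functional is bounded.

Their main theorem [1, Theorem IV.1] solves (a) in closed form on a finite alphabet. Mass is taken from the letters of lowest pay-off, in increasing order, and given to those of highest pay-off. As an algorithm, this rule already appears in [3], [4]. The optimal value has also been derived by convex duality [5], [6], by decomposing measures [7], through 2-monotone capacities [8], and by exchange arguments [9].

The contribution here is a simpler proof of this known theorem. It has two steps.

- (i) Represent the letters by consecutive intervals, ordered by pay-off, and prolong the last interval to infinity. The window $[0,1)$ shows the nominal distribution. The window $[R/2,1+R/2)$ shows a distribution at distance at most $R$ from it.
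- (ii) The second distribution gives every sublevel set of the pay-off the least mass that the ball allows. It therefore has the largest expectation.

The ingredients have precedents. Bounding all partial sums at once and summing by parts is the classical justification of greedy algorithms [10]. The closest argument is that of Horodecki, Oppenheim and Sparaciari [11, Lemma 1(i)], who use the bound in (ii) to find the largest element of a total variation ball in the majorization order; see also [12]. The window is a shift of the quantile function, a device used for neighborhoods of distributions on the real line in [2]. Its role here is to give normalization, feasibility, the partial sums and the closed form directly, for all radii together.

Section II states the problems. Section III treats abstract spaces. Section IV contains the proof of the main theorem, which uses only inequality (1) and can be read without Section III. Section V compares the proof with earlier ones, and Section VI gives two examples.

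## II. Extremum Problems

Let $\mathcal M_1(\Sigma)$ be the set of probability measures on a measurable space $\Sigma$. As in [1],
$$
\|\nu-\mu\|_{TV}\triangleq\sup_P\sum_{A\in P}|\nu(A)-\mu(A)|,
$$
where $P$ ranges over the finite measurable partitions of $\Sigma$. On a finite alphabet this equals $\sum_i|\nu_i-\mu_i|$.

Fix a nominal measure $\mu\in\mathcal M_1(\Sigma)$, a radius $R\in[0,2]$ and a bounded measurable pay-off $\ell:\Sigma\to\mathbb R$, which need not be non-negative. Write
$$
s\triangleq \frac R2,\qquad \mathbb B_R(\mu)\triangleq\{\nu\in\mathcal M_1(\Sigma):\|\nu-\mu\|_{TV}\le R\},\qquad E_\nu(\ell)\triangleq\int_\Sigma\ell\,d\nu .
$$
For $\nu\in\mathbb B_R(\mu)$, the partition $\{A,\Sigma\setminus A\}$ gives $2|\nu(A)-\mu(A)|\le R$. Since also $\nu(A)\ge0$,
$$
\nu(A)\ge(\mu(A)-s)^+\qquad\text{for every measurable }A,\tag{1}
$$
where $x^+=\max(x,0)$.

**Problem II.1.** Determine
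$$
D^+(R)\triangleq\sup_{\nu\in\mathbb B_R(\mu)}E_\nu(\ell)
$$
and the measures attaining it.

**Problem II.2.** For $D\le E_\mu(\ell)$, determine
$$
R^-(D)\triangleq\inf\{\|\nu-\mu\|_{TV}:\nu\in\mathcal M_1(\Sigma),\ E_\nu(\ell)\le D\}
$$
and the measures attaining it.

### A. Related Extremum Problems

Changing the sign of $\ell$ turns these two problems into
$$
D^-(R)\triangleq\inf_{\nu\in\mathbb B_R(\mu)}E_\nu(\ell),\qquad
\widetilde R^+(D)\triangleq\inf\{\|\nu-\mu\|_{TV}:\nu\in\mathcal M_1(\Sigma),\ E_\nu(\ell)\ge D\}.
$$
The second differs from the problem called $R^+(D)$ in [1]; see Remark IV.4.

## III. Extremum Measures on Abstract Spaces

Put $m\triangleq\inf\ell$, $M\triangleq\sup\ell$ and $F(t)\triangleq\mu(\ell\le t)$. The value below is known in an equivalent form involving the conditional value-at-risk [5], [6, Proposition 6.13], [7].

**Theorem III.1.** *For every $R\in[0,2]$,*
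$$
D^+(R)=M-\int_m^M(F(t)-s)^+\,dt.\tag{2}
$$
*A measure $\nu\in\mathbb B_R(\mu)$ is a maximizer if and only if*
$$
\nu(\ell\le t)=(F(t)-s)^+\qquad\text{for all }t<M.\tag{3}
$$
*A maximizer exists if and only if $R=0$ or $\ell$ attains $M$.*

*Proof.* For every finite measure $\eta$, Tonelli's theorem gives
$$
\int_\Sigma(M-\ell)\,d\eta=\int_m^M\eta(\ell\le t)\,dt.\tag{4}
$$
Let $V$ denote the right side of (2). By (4), every $\nu\in\mathbb B_R(\mu)$ satisfies
$$
V-E_\nu(\ell)=\int_m^M\big[\nu(\ell\le t)-(F(t)-s)^+\big]\,dt .
$$
The integrand is right-continuous, and it is non-negative by (1). Hence $E_\nu(\ell)\le V$, with equality exactly when (3) holds.

To approach $V$, remove the lowest mass $s$ from $\mu$. The number $\tau=\min\{t\ge m:F(t)\ge s\}$ satisfies $\mu(\ell<\tau)\le s\le\mu(\ell\le\tau)$. So for some $\theta\in[0,1]$ the measure
$$
\rho=(\mathbf 1_{\{\ell>\tau\}}+\theta\mathbf 1_{\{\ell=\tau\}})\,\mu
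$$
has mass $1-s$. The value $\rho(\ell\le t)$ is $0$ for $t<\tau$ and $F(t)-s$ for $t\ge\tau$, so it always equals $(F(t)-s)^+$.

For $x\in\Sigma$, the probability measure $\nu_x=\rho+s\delta_x$ satisfies $\|\nu_x-\mu\|_{TV}\le(\mu-\rho)(\Sigma)+s=R$. Applying (4) to $\rho$ gives
$$
E_{\nu_x}(\ell)=V-s\,(M-\ell(x)).
$$
Taking the supremum over $x$ proves (2). It also produces a maximizer when $s=0$ or when $\ell(x)=M$ for some $x$.

Conversely, if $s>0$ and (3) holds, letting $t\uparrow M$ gives $\nu(\ell<M)\le1-s<1$. So $M$ is attained. ∎

**Remark III.2.** Let $\alpha=\min(s,\mu(\ell<M))$. Letting $t\uparrow M$ in (3), and taking the jump of (3) at $c<M$, shows that every maximizer satisfies
$$
\nu(\ell=M)=\mu(\ell=M)+\alpha,\qquad
\nu(\ell=c)=\Big(\mu(\ell=c)-\big(\alpha-\mu(\ell<c)\big)^+\Big)^+ .
$$
When $M$ is attained, this gives the solution for countable alphabets indicated in [1, Remark IV.9].

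## IV. Extremum Measures for Finite Alphabets

Let $\Sigma=\{1,\dots,n\}$. If $\ell$ is constant, every measure has the same pay-off, so assume that it is not. Denote its distinct values by
$$
\ell_{\min}=c_0<c_1<\dots<c_r<c_{r+1}=\ell_{\max}.
$$
Following [1], put $\Sigma^0\triangleq\{i:\ell_i=\ell_{\max}\}$ and $\Sigma_k\triangleq\{i:\ell_i=c_k\}$ for $0\le k\le r$. The sublevel sets and their nominal masses are
$$
A_k\triangleq\Sigma_0\cup\dots\cup\Sigma_k,\qquad a_k\triangleq\mu(A_k),\qquad a_{-1}\triangleq0 .
$$
Ties among the $\ell_i$ and zeros among the $\mu_i$ are allowed.

### A. Problem II.1: Finite Alphabet Case

The following is the main theorem of [1], stated so as to describe all maximizers.

**Theorem IV.1.** *Let $R\in[0,2]$ and $\alpha=\min\big(R/2,\,1-\mu(\Sigma^0)\big)$. Problem II.1 has a maximizer. The maximizers are exactly the $\nu^*\in\mathbb B_R(\mu)$ with*
$$
\nu^*(\Sigma^0)=\mu(\Sigma^0)+\alpha,\tag{5a}
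$$
$$
\nu^*(\Sigma_k)=\big(\mu(\Sigma_k)-(\alpha-a_{k-1})^+\big)^+,\qquad 0\le k\le r.\tag{5b}
$$
*In particular $\nu^*(\Sigma_0)=(\mu(\Sigma_0)-\alpha)^+$, and*
$$
D^+(R)=\ell_{\max}\,\nu^*(\Sigma^0)+\sum_{k=0}^r c_k\,\nu^*(\Sigma_k).
$$

*Proof.* Number the letters so that $\ell_1\le\dots\le\ell_n$. Cut $[0,1)$ into consecutive intervals $I_1,\dots,I_n$ of lengths $\mu_1,\dots,\mu_n$, and prolong $I_n$ to $+\infty$. With $|\cdot|$ denoting length, define the probability vector
$$
\nu^*_i\triangleq\big|I_i\cap[s,1+s)\big|.\tag{6}
$$
We have $\mu_i=|I_i\cap[0,1)|$, and the symmetric difference of the two windows has length $2s=R$. Hence $\nu^*\in\mathbb B_R(\mu)$.

The letters of $A_k$ occupy $[0,a_k)$, so $\nu^*(A_k)=(a_k-s)^+$. Since $\ell=\ell_{\max}-\sum_{k=0}^r(c_{k+1}-c_k)\mathbf 1_{A_k}$, every $\nu\in\mathbb B_R(\mu)$ satisfies
$$
E_{\nu^*}(\ell)-E_\nu(\ell)=\sum_{k=0}^r(c_{k+1}-c_k)\big[\nu(A_k)-(a_k-s)^+\big].\tag{7}
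$$
Each bracket is non-negative by (1). So $\nu^*$ is a maximizer, and $\nu$ is one exactly when it agrees with $\nu^*$ on every $A_k$, that is, on $\Sigma_0,\dots,\Sigma_r$ and $\Sigma^0$.

It remains to read off these masses. The part of $[0,a_r)$ outside the window is $[0,\alpha)$, because $\alpha=\min(s,a_r)$. Thus $A_r$ loses mass $\alpha$ and its complement $\Sigma^0$ gains it, which is (5a). The set $\Sigma_k$ keeps $|[a_{k-1},a_k)\setminus[0,\alpha)|$, which is (5b). ∎

### B. Problem II.2: Finite Alphabet Case

Now list the level sets from the top, as $\Sigma^0,\Sigma^1,\dots,\Sigma^r,\Sigma_0$. Thus $\ell$ takes the value $\ell(\Sigma^k)=c_{r+1-k}$ on $\Sigma^k$. For $-1\le k\le r$ put
$$
b_k\triangleq\sum_{j=0}^k\mu(\Sigma^j),\qquad
D_k\triangleq\ell_{\min}\big(b_k+\mu(\Sigma_0)\big)+\sum_{j=k+1}^r\ell(\Sigma^j)\mu(\Sigma^j).
$$
Then $\ell_{\min}=D_r\le\dots\le D_0\le D_{-1}=E_\mu(\ell)$. No measure is feasible for $D<\ell_{\min}$.

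**Theorem IV.2.** *If $0\le k\le r$ and $D_k\le D\le D_{k-1}$, then*
$$
R^-(D)=\frac{2\Big(D-\ell_{\min}\mu(\Sigma_0)-\ell(\Sigma^k)\,b_{k-1}-\sum_{j=k}^r\ell(\Sigma^j)\mu(\Sigma^j)\Big)}{\ell_{\min}-\ell(\Sigma^k)}.\tag{8}
$$
*A minimizer exists. With $R=R^-(D)$ and $\alpha=\min\big(R/2,\,1-\mu(\Sigma_0)\big)$, the minimizers are exactly the $\nu^*\in\mathbb B_R(\mu)$ with*
$$
\nu^*(\Sigma_0)=\mu(\Sigma_0)+\alpha,\qquad
\nu^*(\Sigma^j)=\big(\mu(\Sigma^j)-(\alpha-b_{j-1})^+\big)^+,\quad 0\le j\le r.\tag{9}
$$

*Proof.* See the Appendix. ∎

This is [1, Theorem IV.6]. Its two cases correspond to $k\ge1$ and $k=0$. For $k=0$, formula (8) reads $R^-(D)=2(D-E_\mu(\ell))/(\ell_{\min}-\ell_{\max})$.

### C. Solutions of the Related Problems

**Corollary IV.3.**

1. *The value $D^-(R)$ is attained. The minimizers are exactly the $\nu^*\in\mathbb B_R(\mu)$ satisfying (9) with $\alpha=\min(R/2,1-\mu(\Sigma_0))$, and*
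$$
D^-(R)=\ell_{\min}\nu^*(\Sigma_0)+\sum_{j=0}^r\ell(\Sigma^j)\nu^*(\Sigma^j).
$$
2. *If $0\le k\le r$ and $D^+(2a_{k-1})\le D\le D^+(2a_k)$, then*
$$
\widetilde R^+(D)=\frac{2\Big(D-\ell_{\max}\mu(\Sigma^0)-c_k\,a_{k-1}-\sum_{j=k}^rc_j\,\mu(\Sigma_j)\Big)}{\ell_{\max}-c_k}.\tag{10}
$$
*The optimal measures are those of Theorem IV.1 with $R=\widetilde R^+(D)$.*

*Proof.* For part 1, apply Theorem IV.1 to $-\ell$. For part 2, apply Theorem IV.2 to $-\ell$ and $-D$. The range of $D$ follows from the identity $D_k=D^-(2b_k)$, proved in the Appendix. ∎

**Remark IV.4.** Part 1 is [1, Theorem IV.8]. In [1, Theorem IV.7], expression (10) is given as the value of $\sup\{\|\nu-\mu\|_{TV}:E_\nu(\ell)\le D\}$, and that statement needs correction. For $\ell=(0,1)$, $\mu=(\frac12,\frac12)$ and $D=\frac34$, the expression equals $\frac12$. Yet $\nu=(1,0)$ satisfies $E_\nu(\ell)\le D$ and lies at distance $1$ from $\mu$. Part 2 identifies the problem which (10) does solve.

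## V. Relation of the Proof to Other Derivations

The proof of Theorem IV.1 consists of inequality (1), definition (6) and identity (7). This section records what the other derivations need.

*Signed measures.* In [1], $\nu-\mu$ is split into its positive and negative parts, which are bounded separately. Two lemmas, a proposition and a corollary then treat the regimes in which successive level sets run out of mass.

*Exchange arguments.* De Bock [9, Theorem 1] proves the minimization form directly. He introduces a cut-off index and treats separately the case in which all available mass is moved. The remaining case takes three successive extremal choices among the optimizers and five mass transfer arguments by contradiction. Identity (7) replaces these steps, and its equality case describes all optimizers.

*Duality.* Kuhn, Shafiee and Wiesemann [6, Proposition 6.13] pass to the dual problem for divergence balls and eliminate its multipliers. The resulting formula goes back to Jiang and Guan [5].

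*Decomposition.* Chen, Berrett, Damoulas and Caprio [7, Appendix B.4] give another proof of that formula. They combine a decomposition theorem for measures close in total variation, the worst-case expectation under contamination, and the dual representation of the conditional value-at-risk.

*Capacities.* The bound (1), taken on proper subsets, defines a 2-monotone lower probability [8]. The general theory of such set functions then expresses the optimal value as a Choquet integral. The step supplied by that theory is that one measure attains (1) along a whole chain of sets. Definition (6) exhibits this measure.

*Majorization.* The argument of [11] is the nearest in substance. It orders the letters by probability and concludes with majorization, but it could be adapted to a linear pay-off by reordering and summing by parts. Its extremal vector is defined through a separate case for large radii, an unnormalized intermediate vector, a cut-off index and a three-branch formula. An adaptation would carry these through the computation of the partial sums and the conversion to (5). Definition (6) needs none of them.

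## VI. Examples

Both examples use the data of [1, Example A]. The pay-off takes the values $0.2,\,0.4,\,0.6,\,0.8,\,1$, with nominal masses $2,\,7,\,8,\,19,\,36$. Masses and intervals are given in units of $1/72$.

### A. Example A

In increasing order, the level sets occupy
$$
[0,2),\quad[2,9),\quad[9,17),\quad[17,36),\quad[36,\infty).
$$
For $R=1/3$ the window is $[12,84)$. It shows the masses $0,\,0,\,5,\,19,\,48$, so $D^+(1/3)=331/360$. For $R\ge1$ the window lies inside the last interval, and $D^+(R)=1$.

### B. Example B

In decreasing order, the level sets occupy
$$
[0,36),\quad[36,55),\quad[55,63),\quad[63,70),\quad[70,\infty).
$$
The window $[40,112)$ shows the masses $0,\,15,\,8,\,7,\,42$, whose pay-off is $7/18$. Every smaller displacement gives a larger pay-off, so $R^-(7/18)=2\cdot40/72=10/9$.

## VII. Conclusion

On a finite alphabet, a linear functional is maximized over a total variation ball by sliding a unit window along the sorted nominal masses. One identity proves optimality and determines all maximizers. Reversing the order of the letters gives the minimum, and solving for the displacement gives the least distance compatible with a linear constraint. In integral form, the same identity settles the maximization problem on any measurable space.

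## Appendix: Proof of Theorem IV.2

Apply Theorem IV.1 to $-\ell$. It shows that $D^-(2s)$ is attained, and that its minimizers are the members of $\mathbb B_{2s}(\mu)$ satisfying (9) with $\alpha=\min(s,b_r)$.

In construction (6) for $-\ell$, the set $\Sigma^k$ occupies $[b_{k-1},b_k)$ and $\Sigma_0$ occupies $[b_r,\infty)$. Let $q(u)$ be the value of $\ell$ at the letter whose interval contains $u$. Then
$$
D^-(2s)=\int_s^{1+s}q(u)\,du=E_\mu(\ell)-\int_0^s\big(q(u)-\ell_{\min}\big)\,du .
$$
Hence $s\mapsto D^-(2s)$ is continuous and strictly decreasing on $[0,b_r]$. It equals $D_k$ at $s=b_k$, and it has slope $\ell_{\min}-\ell(\Sigma^k)$ on $[b_{k-1},b_k]$. For $D_k\le D\le D_{k-1}$, the unique solution of $D^-(2s)=D$ in $[0,b_r]$ is therefore
$$
s=b_{k-1}+\frac{D-D_{k-1}}{\ell_{\min}-\ell(\Sigma^k)} .
$$

A ball of radius less than $2s$ contains no measure with $E_\nu(\ell)\le D$. In $\mathbb B_{2s}(\mu)$, the measures with $E_\nu(\ell)\le D$ are exactly the minimizers for $D^-(2s)$. So $R^-(D)=2s$, and the optimal measures are described by (9). Substituting the definition of $D_{k-1}$ gives (8). ∎
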